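# A Short Proof of the Efficiency Bound for Causal Effects on Latent Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why do bridge-residual corrections capture all the precision that extra measurements can add to an experiment with a latent outcome? Fu and Green (2026) prove that they do by constructing the tangent space of their model, using a bounded right inverse and an approximating sequence of scores. We prove their theorem, under the same assumptions, without either device. The linearized bridge equations describe the orthogonal complement of one explicit subspace, and taking the complement again gives all influence functions. The argument also works under a weaker closure condition, which we verify in a Gaussian design where no right inverse exists.

## 1 Introduction

Many experiments measure an unobserved outcome through several noisy indicators. Fu and Green (2026) fix the scale of such an outcome with one benchmark indicator and link the others to it by unknown bridge functions. The benchmark alone identifies the average treatment effect, so the question is how much precision the other indicators add. Their main theorem (Theorem 1) gives the answer. The efficient influence function is the residual from projecting the benchmark influence function onto suitably weighted sums of bridge residuals.

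It is easy to check that these corrections are valid. The work lies in showing that there are no others, because the bridge equations may be ill-posed. In that case Fu and Green introduce a map $A$ from scores to conditional moments, compute its adjoint, prove that $AA^*$ is invertible, and bound the right inverse $A^*(AA^*)^{-1}$. With this inverse they turn approximate solutions of the linearized equations into exact ones (their Lemma 1). They then identify the tangent space (Proposition 4) and compute its orthogonal complement (Proposition 5).

We obtain the complement directly. For every choice of weights, we record both the correction it produces and the amount by which it fails to be admissible. These pairs form a subspace $\Gamma$, and the linearized equations are the equations of $\Gamma^\perp$. The identity $\Gamma^{\perp\perp}=\overline\Gamma$ then replaces the construction above. We invert no operator and construct no score. The only tools are iterated expectations and the projection theorem, and the description of the tangent space becomes a corollary.

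**Related Literature.** The model, the theorem, and Corollary 1 below are due to Fu and Green (2026). The easy closed-range case and the final Pythagorean step of our proof are also essentially theirs. Their score adjustment extends the single-equation argument of Severini and Tripathi (2012). Chen and Santos (2018) characterize tangent spaces for conditional moment restrictions with different conditioning sets, and Argañaraz and Escanciano (2024) build on that work to describe orthogonal moments as weighted sums of residuals. Graham and Rotnitzky (2026) point out that such tangent spaces are relative to paths along which the unknown function is differentiable. That qualification applies here too. Our proofs use none of these results.

Taking orthogonal complements of a graph is von Neumann's (1932) method for studying adjoint operators; see also Kato (1976, Section III.5). Our contribution is to apply it to the bridge model, where it shortens the proof and weakens a hypothesis.

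## 2 Framework

The observation $O=(Z,Y_1,\dots,Y_J)$ has law $P_0$. Treatment $Z\in\{0,1\}$ is assigned with known probability $\pi\in(0,1)$. On the scale of the benchmark $Y_1$, the average latent treatment effect is
$$
\tau_0=\mathbb E[a(Z)Y_1],\qquad a(Z)=\frac Z\pi-\frac{1-Z}{1-\pi}.
$$
The index $j$ runs over $2,\dots,J$. Each $Y_j$ comes with an observed conditioning vector $W_j$ that includes $Z$, and a bridge $\phi_{0j}\in L^2(P_{Y_j})$ satisfying
$$
\mathbb E[u_j\mid W_j]=0,\qquad u_j=Y_1-\phi_{0j}(Y_j). \tag{1}
$$
The model $\mathcal M$ consists of the dominated laws with treatment probability $\pi$ for which such bridges exist.

Norms and inner products are those of $L^2(P_0)$, and direct sums carry the sum of the inner products. We write $\Pi$ for orthogonal projection. Define $T_j:L^2(P_{Y_j})\to L^2(P_{W_j})$ by $T_jh=\mathbb E[h(Y_j)\mid W_j]$. The *admissible weights* for bridge $j$ are
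$$
\mathcal N_j=\{v\in L^2(P_{W_j}):\mathbb E[v(W_j)\mid Y_j]=0\}=\operatorname{Ran}(T_j)^\perp,
$$
where the second equality follows by iterated expectations.

Because $\pi$ is known, scores lie in the Hilbert space $\mathcal H_\pi=\{s\in L^2(P_0):\mathbb E[s\mid Z]=0\}$. Differentiating (1) along a path with score $s$ and bridge derivatives $h_j$ gives the linearized equations
$$
\mathbb E[u_js\mid W_j]=T_jh_j\quad\text{for every }j. \tag{2}
$$
Let $\mathcal S_{\rm lin}$ be the set of $s\in\mathcal H_\pi$ that satisfy (2) for some $h_j\in L^2(P_{Y_j})$. The following is Assumption 4 of Fu and Green.

**Assumption 1 (Local regularity).**

(i) $\mathbb E[Y_1^2]<\infty$, and $\mathbb E[u_j^2\mid W_j]\le C_0<\infty$ for every $j$.

(ii) The tangent space $\mathcal T$ is the closed span of the scores of regular paths along which the bridges have $L^2$ derivatives and derivatives pass under expectations. It equals $\overline{\mathcal S_{\rm lin}}$.

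(iii) Either every $\operatorname{Ran}(T_j)$ is closed, or there is $c_0>0$ such that
$$
\Big\|\sum_j u_jq_j(W_j)\Big\|^2\ge c_0\sum_j\|q_j\|^2\quad\text{for all }q_j\in L^2(P_{W_j}). \tag{3}
$$

Put $\psi_{\rm b}=a(Z)\{Y_1-\mathbb E[Y_1\mid Z]\}\in\mathcal H_\pi$ and $V_{\rm b}=\|\psi_{\rm b}\|^2$. The derivative of the target along a score $s$ is $\mathbb E[a(Z)Y_1s]=\langle\psi_{\rm b},s\rangle$. Thus $\psi_{\rm b}$ is an influence function. The efficient influence function, or canonical gradient, is $\psi_{\rm eff}=\Pi_{\mathcal T}\psi_{\rm b}$, and the efficiency bound is $V_{\rm eff}=\|\psi_{\rm eff}\|^2$.

## 3 Semiparametric efficiency

### 3.1 Scores and weights

Let $\mathcal G=\bigoplus_jL^2(P_{W_j})$ and $\mathcal H_Y=\bigoplus_jL^2(P_{Y_j})$. For any weights $q\in\mathcal G$, admissible or not, define the *correction* and the *imbalance*
$$
Rq=\sum_ju_jq_j(W_j),\qquad Dq=\big(\mathbb E[q_j(W_j)\mid Y_j]\big)_j .
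$$
Equation (1) gives $\mathbb E[Rq\mid Z]=0$. The maps $R:\mathcal G\to\mathcal H_\pi$ and $D:\mathcal G\to\mathcal H_Y$ are continuous, since $\|u_jq_j\|^2\le C_0\|q_j\|^2$ and $\|Dq\|\le\|q\|$. The admissible tuples and the closed space of their corrections are
$$
\mathcal N=\ker D=\bigoplus_j\mathcal N_j,\qquad \mathcal V=\overline{R(\mathcal N)}.
$$

The key object is the linear subspace
$$
\Gamma=\{(Rq,Dq):q\in\mathcal G\}\subseteq\mathcal H_\pi\oplus\mathcal H_Y .
$$
Testing (2) against $q$ shows that $(s,h)$ solves the linearized equations exactly when $(s,-h)\perp\Gamma$. This identifies the complement of the tangent space without any closure condition.

**Proposition 1 (Complement of the tangent space).** *Under Assumption 1(i)–(ii), a function $g\in\mathcal H_\pi$ is orthogonal to $\mathcal T$ if and only if there are $q^n\in\mathcal G$ with*
$$
Rq^n\to g\quad\text{and}\quad Dq^n\to0. \tag{4}
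$$

### 3.2 Efficiency bound

Proposition 1 says that a valid correction is a limit of corrections with vanishing imbalance. Under (3), convergence of the corrections forces the weights to converge, and their limit is admissible. This settles the ill-posed case of the theorem.

**Theorem 1 (Fu and Green, 2026).** *Under Assumption 1, $\mathcal H_\pi=\mathcal T\oplus\mathcal V$ is an orthogonal decomposition. With $g_*=\Pi_{\mathcal V}\psi_{\rm b}$,*
$$
\psi_{\rm eff}=\psi_{\rm b}-g_*,\qquad
V_{\rm eff}=V_{\rm b}-\|g_*\|^2=\inf_{v\in\mathcal N}\|\psi_{\rm b}+Rv\|^2 . \tag{5}
$$
*Every $v\in\mathcal N$ satisfies*
$$
\|\psi_{\rm b}+Rv\|^2-V_{\rm eff}=\|g_*+Rv\|^2 . \tag{6}
$$
*In particular, $v$ attains the infimum if and only if $Rv=-g_*$. All minimizers therefore give the same correction, although the minimizers themselves may differ.*

Appendix A contains the complete proofs of Proposition 1 and Theorem 1. The two intermediate propositions of Fu and Green, and their criterion for a strict gain, now follow.

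**Corollary 1.** *Under Assumption 1, the influence functions in $\mathcal H_\pi$ form the set $\psi_{\rm b}+\mathcal V$, and*
$$
\mathcal T=\{s\in\mathcal H_\pi:\mathbb E[u_js\mid W_j]\in\overline{\operatorname{Ran}(T_j)}\text{ for every }j\}.
$$
*Moreover, $V_{\rm eff}=V_{\rm b}$ if and only if $\mathbb E[u_j\psi_{\rm b}\mid W_j]\in\overline{\operatorname{Ran}(T_j)}$ for every $j$.*

### 3.3 A weaker closure condition

The argument needs convergence only of the inadmissible part of the weights. One inequality can therefore replace both alternatives in Assumption 1(iii).

**Proposition 2.** *Theorem 1 and Corollary 1 remain true if Assumption 1(iii) is replaced by the existence of $C<\infty$ such that*
$$
\operatorname{dist}(q,\mathcal N)\le C\big(\|Rq\|+\|Dq\|\big)\quad\text{for all }q\in\mathcal G. \tag{7}
$$
*Each alternative in Assumption 1(iii) implies (7).*

## 4 Illustration: Gaussian measurements

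Let $J\ge4$, and let $e_0,\dots,e_J$ be independent standard normal variables, independent of $Z$. Set
$$
\eta=\tau_0Z+e_0,\qquad Y_k=\eta+e_k\quad(1\le k\le J),\qquad W_j=\big(Z,(Y_k)_{k\notin\{1,j\}}\big).
$$
Each bridge thus uses the other auxiliary measurements as instruments. The bridges are $\phi_{0j}(y)=y$, the residuals are $u_j=e_1-e_j$, and Assumption 1(i) holds with $C_0=2$.

**Proposition 3.** *In this design both alternatives in Assumption 1(iii) fail, and the map $s\mapsto(\mathbb E[u_js\mid W_j])_j$ from $\mathcal H_\pi$ to $\mathcal G$ has no right inverse. Condition (7) holds.*

Condition (7) is therefore strictly weaker than Assumption 1(iii). The proposition concerns only the closure condition; we do not verify the path condition (ii) for this design. Fu and Green use similar instruments in their application, but their items are categorical, so their closed-range alternative applies.

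## 5 Conclusion

The efficiency bound of Fu and Green follows from reading the linearized bridge equations as an orthogonality relation. This removes the need to construct scores and allows redundancy among the moment conditions of ill-posed bridges. As in the original theorem, path regularity is a hypothesis. Primitive conditions for it with continuous measurements would be a useful next step.

# Supplementary Information

## A Proofs for the efficiency bound

Complements of $\mathcal T$ and $\mathcal V$ are taken within $\mathcal H_\pi$.

### A.1 Proof of Proposition 1

For $s\in\mathcal H_\pi$, conditional Cauchy–Schwarz and Assumption 1(i) show that $\mathbb E[u_js\mid W_j]$ is square-integrable. For $h\in\mathcal H_Y$ and $q\in\mathcal G$, iterated expectations give
$$
\langle s,Rq\rangle-\langle h,Dq\rangle=\sum_j\big\langle\mathbb E[u_js\mid W_j]-T_jh_j,\ q_j\big\rangle .
$$
Hence $(s,-h)\in\Gamma^\perp$ if and only if (2) holds. So $\mathcal S_{\rm lin}$ is the set of first coordinates of $\Gamma^\perp$, and by Assumption 1(ii),
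$$
g\perp\mathcal T\iff g\perp\mathcal S_{\rm lin}\iff(g,0)\in\Gamma^{\perp\perp}=\overline\Gamma .
$$
The last statement is (4). ∎

### A.2 Proof of Theorem 1

Constant sequences in (4) show that $R(\mathcal N)\subseteq\mathcal T^\perp$, so $\mathcal V\subseteq\mathcal T^\perp$. We check equality under each alternative in Assumption 1(iii).

Suppose (3) holds. Given $g\in\mathcal T^\perp$, take $q^n$ as in (4). Since $\sqrt{c_0}\,\|q^n-q^m\|\le\|Rq^n-Rq^m\|$, the sequence $q^n$ has a limit $v$. By continuity, $Dv=0$ and $g=Rv\in\mathcal V$.

Suppose instead that the ranges are closed. If $s\in\mathcal V^\perp$, then $\langle\mathbb E[u_js\mid W_j],v_j\rangle=\langle s,u_jv_j\rangle=0$ for all $v_j\in\mathcal N_j$. Thus $\mathbb E[u_js\mid W_j]\in\mathcal N_j^\perp=\operatorname{Ran}(T_j)$ for every $j$, which means $s\in\mathcal S_{\rm lin}$. So $\mathcal V^\perp\subseteq\mathcal T$.

In both cases $\mathcal H_\pi=\mathcal T\oplus\mathcal V$, and hence $\psi_{\rm b}=\psi_{\rm eff}+g_*$. For $v\in\mathcal N$, the decomposition $\psi_{\rm b}+Rv=\psi_{\rm eff}+(g_*+Rv)$ is orthogonal, which proves (6). Setting $v=0$ gives the first variance formula in (5), and density of $R(\mathcal N)$ in $\mathcal V$ gives the second. The right side of (6) vanishes exactly when $Rv=-g_*$. ∎

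## B Proofs of the further results

Nothing in this appendix is needed for Theorem 1.

### B.1 Proof of Corollary 1

A function $\psi\in\mathcal H_\pi$ is an influence function exactly when $\psi-\psi_{\rm b}\in\mathcal T^\perp=\mathcal V$. Next, $s\in\mathcal H_\pi$ lies in $\mathcal T=\mathcal V^\perp$ exactly when each $\mathbb E[u_js\mid W_j]$ lies in $\mathcal N_j^\perp=\overline{\operatorname{Ran}(T_j)}$. Finally, by (5), $V_{\rm eff}=V_{\rm b}$ means $g_*=0$, that is, $\psi_{\rm b}\in\mathcal T$. ∎

### B.2 Proof of Proposition 2

Assumption 1(iii) was used only to obtain $\mathcal T^\perp\subseteq\mathcal V$. Given $g\in\mathcal T^\perp$, take $q^n$ as in (4) and put $w^n=\Pi_{\mathcal N^\perp}q^n$. Applying (7) to $q^n-q^m$ shows that $w^n$ converges to some $w\in\mathcal N^\perp$. Since $Dw=\lim Dq^n=0$, we also have $w\in\mathcal N$, so $w=0$. Therefore $g=\lim R(q^n-w^n)\in\mathcal V$.

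Condition (3) implies (7) because $\operatorname{dist}(q,\mathcal N)\le\|q\|$. For the other alternative we use the closed range theorem. If a bounded operator $T$ between Hilbert spaces has closed range, then $\operatorname{dist}(q,\ker T^*)\le C\|T^*q\|$ for some $C$ and all $q$ (Kato, 1976, Section IV.5). Apply this to $T=\bigoplus_jT_j$, whose adjoint is $D$. ∎

### B.3 Proof of Proposition 3

*Failure of (3).* The nonzero tuple
$$
q=(Y_3-Y_4,\ Y_4-Y_2,\ Y_2-Y_3,\ 0,\dots,0)\in\mathcal G
$$
satisfies $\sum_jq_j=\sum_jY_jq_j=0$, so $Rq=0$. It follows that $\sum_j\langle\mathbb E[u_js\mid W_j],q_j\rangle=\langle s,Rq\rangle=0$ for all $s$. The map in the proposition is therefore not onto and has no right inverse.

*Failure of closed range.* Put $M_j=\tau_0Z+\sum_{k\notin\{1,j\}}Y_k$, a function of $W_j$. Given $Z$, it is normal with variance $(J-1)(J-2)$. Normal updating gives
$$
Y_j\mid W_j\ \sim\ N\Big(\frac{M_j}{J-1},\ \frac J{J-1}\Big). \tag{8}
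$$
Since $M_j$ has a positive density, completeness of the normal location family makes $T_j$ injective. A closed range would then make $T_j$ bounded below, by the bounded inverse theorem. But $h_t(y)=\cos(ty)$ has $\|T_jh_t\|\le e^{-t^2/2}$, while $\|h_t\|^2\to1/2$ as $t\to\infty$.

*Verification of (7).* We use two facts about $X\sim N(m,\sigma^2)$ and a function $F$ with bounded continuous derivative. The first is integration by parts, $\mathbb E[(X-m)F(X)]=\sigma^2\mathbb E[F'(X)]$. The second is $\operatorname{Var}F(X)\le\sigma^2\mathbb E[F'(X)^2]$ (Chernoff, 1981).

Fix $j$ and a bounded continuous $f$ with antiderivative $F$. Define
$$
\widetilde F=F(M_j)-\mathbb E[F(M_j)\mid Z],\qquad \xi=e_1f(M_j)+\widetilde F .
$$
The two terms of $\xi$ are orthogonal. Applying the variance inequality given $Z$,
$$
\|\xi\|^2\le\{1+(J-1)(J-2)\}\,\|f(M_j)\|^2\le J^2\|f(M_j)\|^2 .
$$
For any $q\in\mathcal G$ and $k\ge2$, integrating out $e_1$ gives
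$$
\mathbb E[\xi u_kq_k]=\mathbb E[f(M_j)q_k]-\mathbb E[e_k\widetilde Fq_k].
$$
The weight $q_k(W_k)$ does not involve $e_k$. The coefficient of $e_k$ in $M_j$ is one if $k\ne j$ and zero if $k=j$. Integration by parts in $e_k$ therefore shows that the two terms cancel when $k\ne j$, and that the second vanishes when $k=j$. Summing over $k$,
$$
\big|\mathbb E[f(M_j)q_j]\big|=\big|\mathbb E[\xi\,Rq]\big|\le J\,\|f(M_j)\|\,\|Rq\| .
$$
Bounded continuous functions are dense in $L^2(P_{M_j})$, so $\|\mathbb E[q_j\mid M_j]\|\le J\|Rq\|$.

By (8), every element of $\operatorname{Ran}(T_j)$ is a function of $M_j$. Hence $q_j-\mathbb E[q_j\mid M_j]\in\operatorname{Ran}(T_j)^\perp=\mathcal N_j$. This gives $\operatorname{dist}(q_j,\mathcal N_j)\le J\|Rq\|$ for every $j$, and (7) holds with $C=J\sqrt{J-1}$. ∎
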